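# On Testing Whether All Holes of a Graph Have the Same Residue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hole is a chordless cycle with at least four nodes. We give a deterministic polynomial time algorithm which, given a graph and integers $k$ and $r$, either verifies that all holes have length $r$ modulo $k$ or finds a shortest hole that does not. The same holds when the edges carry weights from any abelian group with polynomial time arithmetic. The degree of the polynomial is large, but does not depend on $k$ or $r$. The detection of odd holes, the detection of even holes and the recognition of balanced matrices are special cases. The algorithm rests on the fact that, in every graph, one can list in polynomial time a family of holes of which all holes are integer affine combinations. The weighted problem becomes NP-complete if holes with four nodes are exempted.

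## 1. Introduction.

A *hole* of a graph is a chordless cycle with at least four nodes. Several classes of integer programs owe their good behavior to a congruence satisfied by all holes of a graph. A $0,\pm1$ matrix is balanced if, in the bipartite graph of its nonzero entries, the entries along every hole add up to a multiple of 4. A graph is perfect if and only if all holes in it and in its complement have even length [CRST].

Yannakakis [Y] studied the matrices in which the congruence modulo 4 holds for *all* cycles, and recognized them in linear time. His paper ends with a question of Garey and Tarjan, who asked about cycle lengths for an arbitrary modulus, and with the extension of that question to chordless cycles. For ordinary cycles, Arkin, Papadimitriou and Yannakakis [APY] showed how to test whether all lengths are congruent to $r$ modulo $k$.

For holes, individual cases have been solved one at a time. Balanced matrices are recognized in [CCR], [CCKV2] and [Z]. Even holes ($k=2$, $r=1$) are detected in [CCKV3] and [CKS]. Odd holes ($k=2$, $r=0$) are detected in [CSSS], fifteen years after the recognition of perfect graphs [CCLSV]. Finding a shortest odd or even hole required further work [CSS], [CL], [CLL]. Graphs whose holes all have the same length are treated in [CHP]. We know of no published algorithm for general $k$ and $r$.

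We solve the problem for all $k$ and $r$ at once. We show that one can list in polynomial time a family of holes such that the incidence vector of every hole $C$ is an integer combination, with coefficients adding up to 1, of listed holes no longer than $C$. The list depends only on the graph. Yet for every abelian group, every weighting of the edges and every group element $r$, it contains a shortest hole of weight different from $r$, if there is one. This gives one self-contained proof that all the problems above are polynomial, though with a much larger exponent than the special algorithms have. It also finds a smallest unbalanced submatrix, recognizes odd-signable and even-signable graphs, and computes the affine hull of the polytope of holes.

The general plan is the *cleaning* method of Conforti and Rao [CR]. One deletes the nodes with many neighbors on the unknown hole and then recovers the hole from shortest paths, as in [CCLSV] and [CKS]. From [CSSS] we take the idea of starting with the node that leaves the longest stretch of the hole free of neighbors. Our Lemma 9, for $r=0$, is a weighted counterpart of their theorem on heavy edges. We break ties between paths as in [CS]. Listing the cycles that are not generated by shorter ones goes back to Horton [H].

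The main difficulty is a nonzero residue. In that case Lemma 9 is false, and the hole may be surrounded by arbitrarily many nonadjacent nodes with disjoint neighborhoods. We show that such nodes are arranged in levels, and that a connectivity test identifies them exactly without knowledge of the hole.

§2 contains definitions. In §3 we recover a hole once its surroundings have been cleaned. §4 sets up the cleaning and treats $r=0$, and §5 treats $r\ne0$. In §6 we derive the main theorems, their applications and the hardness result. §7 contains some final remarks.

## 2. Definitions and preliminaries.

Let $G=(N,E)$ be a simple graph with $n$ nodes. We identify an induced path or cycle with its set of nodes. Its *length* is its number of edges. The *interior* of a path consists of the nodes other than its ends. Two sets of nodes *touch* if they intersect or are joined by an edge.

Number the edges, and give the $i$th edge the *cost* $1+2^{-i}$. Distinct sets of edges have distinct costs, and a set with fewer edges is cheaper. Two connected nodes $p,q$ of an induced subgraph $H$ are joined by a unique *cheapest path* $H\langle p,q\rangle$. It is induced, it has minimum length, and it is computable in polynomial time. Its subpaths are cheapest paths too.

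Let $\chi_K\in\mathbb Z^E$ be the incidence vector of a hole $K$. An *affine combination* is a linear combination with integer coefficients that add up to 1. A hole is *irreducible* if its incidence vector is not an affine combination of those of cheaper holes. If the edges have weights $w(e)$ in an abelian group, the weight of a path or cycle is the sum of the weights of its edges.

**LEMMA 1.** *Let $C$ be an irreducible hole. There are an abelian group $\Gamma$, weights $w:E\to\Gamma$ and an element $r\in\Gamma$ such that $w(C)\ne r$, while every hole cheaper than $C$ has weight $r$.*

PROOF. Let $\Gamma$ be the quotient of $\mathbb Z^E\oplus\mathbb Z$ by the subgroup generated by the vectors $(\chi_K,-1)$, for the holes $K$ cheaper than $C$. Let $w(e)$ be the class of the unit vector of $e$, and let $r$ be the class of $(0,1)$. A hole has weight $r$ exactly when it is an affine combination of holes cheaper than $C$. ∎

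From here to the end of §5, $C$ is a fixed irreducible hole of length $L\ge1000$, and $\Gamma,w,r$ are as in Lemma 1. They are used only in the analysis. Note that *every hole with fewer than $L$ nodes has weight $r$*.

**LEMMA 2.** *Suppose that two nonadjacent nodes are joined by three induced paths whose interiors pairwise do not touch, and which have fewer than $L$ nodes altogether. Then the three paths have the same weight $p$, and $2p=r$.*

PROOF. Any two of the paths form a hole of weight $r$. ∎

An *arc* is an induced path contained in $C$, possibly a single node. We orient $C$ and write $[p,q]$ for the arc from $p$ to $q$. Distances between nodes of $C$ are measured along $C$. A node outside $C$ is *major* if it has three pairwise nonadjacent neighbors on $C$. It *avoids* a node $c$ of $C$ if it has no neighbor on $C$ within distance 3 of $c$.

We will describe a polynomial time procedure that makes a bounded number of *guesses*, each of them a node or an integer between 0 and $n$. Here "bounded" means bounded by an absolute constant. We say that an object *can be found* if the procedure produces it for some sequence of guesses. The procedure can also guess which of several cases occurs. Trying all sequences of guesses gives a deterministic polynomial time algorithm, whose list of outputs includes the object.

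If an arc $J$ is known, we can guess the nodes of $C-J$ next to its ends. Hence the set of nodes outside $C$ with a neighbor in $J$ can be found. In particular, for any node $c$ of $C$, the set of nodes outside $C$ that do not avoid $c$ can be found.

## 3. Recovering an arc.

In this section we show that an arc can be found inside any induced subgraph that contains it and has no major nodes. Let $\ell=\lfloor L/100\rfloor$. The *trace* of a node is the set of nodes of $C$ equal or adjacent to it.

A set $Z$ of nodes *shortens* an arc $I$ if the traces of all its nodes lie in $I$, and $I$ is not a cheapest path of the subgraph induced by $I\cup Z$. For the second condition it suffices that some subarc of $I$ is not a cheapest path there.

**LEMMA 3.** *If $Z_1$ and $Z_2$ shorten disjoint arcs $I_1$ and $I_2$, then $Z_1$ and $Z_2$ touch.*

PROOF. Suppose not. Obtain $C_i$ from $C$ by replacing $I_i$ with the cheapest path between its ends in $I_i\cup Z_i$. Obtain $C_{12}$ by making both replacements. The condition on traces ensures that all three cycles are holes. They are cheaper than $C$, and $\chi_C=\chi_{C_1}+\chi_{C_2}-\chi_{C_{12}}$, a contradiction. ∎

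A *jump* is an induced path $y_1,\dots,y_k$ outside $C$, with $1\le k\le\ell$, for which there are two arcs $F,F'$, its *feet*, such that:

(i) each foot has at most four edges, and the feet are at distance at least $k+2$;

(ii) $y_1$ is adjacent to the ends of $F$, and $y_k$ to the ends of $F'$;

(iii) every edge between the path and $C$ joins $y_1$ to $F$ or $y_k$ to $F'$.

By the arc *from* one foot *to* another we mean the arc from the last node of the former to the first node of the latter. A jump forms a hole with each of the two arcs between its feet. Both holes are shorter than $C$, since at least $k+2$ edges are replaced by $k+1$.

**LEMMA 4.** *There are no three jumps such that no two of the jumps touch and no two of their six feet touch.*

PROOF. Let $Z_1,Z_2,Z_3$ be such jumps, where $Z_i$ has feet $F_i,F_i'$.

*Case 1.* The feet of some two jumps do not alternate. Say their cyclic order is $F_1,F_1',F_2,F_2'$. For $i=1,2$, let $C_i$ be the hole formed by $Z_i$ and the arc from $F_i'$ to $F_i$. Let $C_{12}$ be the hole formed by $Z_1$, $Z_2$ and the arcs from $F_1'$ to $F_2$ and from $F_2'$ to $F_1$. These holes are shorter than $C$, and $\chi_C=\chi_{C_1}+\chi_{C_2}-\chi_{C_{12}}$.

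*Case 2.* The cyclic order is $F_1,F_2,F_3,F_1',F_2',F_3'$. Choose the labels so that the longest arc between consecutive feet is the one from $F_3'$ to $F_1$. It has at least $(L-24)/6$ edges. For $i<j$, let $R_{ij}$ be the hole formed by $Z_i$, $Z_j$ and the arcs from $F_i$ to $F_j$ and from $F_i'$ to $F_j'$. Its length is at most $L-(L-24)/6+2(\ell+1)<L$. If $K,K'$ are the two holes that $Z_2$ forms with the arcs between its feet, then
$$\chi_C=\chi_K+\chi_{K'}-\chi_{R_{12}}-\chi_{R_{23}}+\chi_{R_{13}}.$$

In both cases $C$ is an affine combination of shorter holes, a contradiction. ∎

**LEMMA 5.** *Let $H$ be an induced subgraph with no major node, in which no cheapest path is a jump. Then every arc $J\subseteq H$ with at most $\ell$ edges is a concatenation of at most 103 cheapest paths of $H$.*

PROOF. The neighbors on $C$ of a nonmajor node outside $C$ are covered by two edges of $C$. Moreover no single node of $H$ is a jump. Therefore the trace of every node of $H$ lies in an arc with at most four edges.

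Number consecutively the nodes of $C$ within distance $11\ell+50$ of $J$, and identify them with their numbers. They form an arc with fewer than $L/2$ edges, so distances between them are differences of numbers.

Let $Z=z_0,\dots,z_t$ be a cheapest path of $H$ between two nodes of $J$, so that $t\le\ell$. Call an index $h$ *attached* if $z_h$ has a nonempty trace, and choose a node $\pi_h$ in that trace, with $\pi_0=z_0$ and $\pi_t=z_t$.

If $i<j$ are consecutive attached indices, then $\pi_i$ and $\pi_j$ are at distance at most $j-i+10$. Indeed, if $z_i$ or $z_j$ is on $C$, then $j=i+1$ and the two traces meet. Otherwise $z_i,\dots,z_j$ lies outside $C$ and is not a jump, so the shortest arcs containing the two traces are at distance at most $j-i+2$. It follows that all traces of nodes of $Z$ are numbered. We claim that
$$|\pi_j-\pi_i|\le j-i+40\qquad\text{for all attached } i<j.\tag{1}$$

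Put $e_h=\pi_h-h$. This quantity rises by at most 10 from one attached index to the next. If (1) fails, we may assume by symmetry that $e_j>e_i+40$. Let $i'$ be the first attached index after $i$ with $e_{i'}\ge e_i+3$. Let $j'$ be the last attached index before $j$ with $e_{j'}\le e_j-3$. For attached $h$ we have
$$e_h\le e_i+12\quad(i\le h\le i'),\qquad e_h\ge e_j-12>e_i+28\quad(j'\le h\le j).$$
Hence $j'\ge i'+2$, and the subpaths $Z_1=z_i,\dots,z_{i'}$ and $Z_2=z_{j'},\dots,z_j$ do not touch. The traces of $Z_1$ lie at or before $e_i+i'+16$, and those of $Z_2$ lie after $e_i+i'+26$.

Now $Z_1$ gives a walk from $\pi_i$ to $\pi_{i'}$ with at most $i'-i+2<\pi_{i'}-\pi_i$ edges, and likewise for $Z_2$. So $Z_1$ and $Z_2$ shorten disjoint arcs. This contradicts Lemma 3 and proves (1).

Call a subarc $[p,q]$ of $J$ *slack* if it differs from $H\langle p,q\rangle$. By (1), applied to both ends of this path, its traces lie in $[p-44,q+44]$. So if $[p,q]$ is slack, then $H\langle p,q\rangle$ shortens $[p-44,q+44]$.

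Suppose that $[p,q]$ and $[p',q']$ are slack and $p'\ge q+100$. By Lemma 3 the paths $H\langle p,q\rangle$ and $H\langle p',q'\rangle$ touch. Then $H\langle p,q'\rangle$ has at most $(q-p)+1+(q'-p')\le q'-p-99$ edges, contradicting (1).

If $J$ is not slack we are done. Otherwise let $q$ be the first node at which a slack initial part of $J$ ends. The part of $J$ up to $q-1$ is a cheapest path, and so is the part from $q+100$ on, if there is one. Each of the at most 101 remaining edges is a cheapest path as well. ∎

**LEMMA 6.** *Given an induced subgraph $H$ that contains an arc $J$ and no major node, $J$ can be found.*

PROOF. If some cheapest path $Z$ of $H$ is a jump, guess its ends and its feet. Delete from $H$ all nodes outside $C$ that touch $Z$ or fail to avoid some node of a foot. We can identify these nodes, because the neighbors of $Z$ on $C$ lie in the feet. A jump in the remaining graph does not touch $Z$, and its feet do not touch those of $Z$.

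By Lemma 4, after at most two such rounds no cheapest path is a jump. No node of $J$ has been deleted. Since $J$ can be cut into at most 200 arcs with at most $\ell$ edges each, Lemma 5 shows that it is a concatenation of a bounded number of cheapest paths. Guess their ends. ∎

## 4. Properties of major nodes.

Call a set $Y$ of nodes *removable* if a set that contains $Y$ and is disjoint from $C$ can be found. Our aim is to show that the set of all major nodes is removable.

A *sector* of a major node $x$ is an arc with at least two edges whose ends are adjacent to $x$ and whose interior nodes are not. The other arc between its ends has at least four edges. So a sector forms with $x$ a hole of weight $r$.

For nodes $x,y$ outside $C$, an *$xy$-link* is a minimal arc containing a neighbor of $x$ and a neighbor of $y$. It may be a single common neighbor. The *weight of a link* always means the weight of the path from $x$ to $y$ through it. If $x,y$ are nonadjacent, two $xy$-links that do not touch form a hole with $x$ and $y$. A pair of nonadjacent major nodes is *uniform* if all its links have the same weight $p$, and $2p=r$.

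**LEMMA 7.** *Let $x,y$ be nonadjacent major nodes and let $T$ be a sector of $x$. Suppose that $y$ has a neighbor in $T$ and avoids both ends of $T$. Then $y$ has a neighbor outside $T$, and the pair $x,y$ is uniform.*

PROOF. Let $T=[a,a']$ and $B=[a',a]$. Let $f,g$ be the first and last neighbors of $y$ in $T$. Every $xy$-link lies in $T$ or in $B$, and those in $T$ are $P=[a,f]$ and $P'=[g,a']$.

Suppose that $y$ has no neighbor in $B$. Then $[g,f]$ is a sector of $y$. Add the holes of the sectors $T$ and $[g,f]$, and subtract the hole formed by $P,P',x,y$. The result is $\chi_C$, and all three holes are shorter than $C$. This is impossible, so $y$ has a neighbor in $B$.

Since $x$ is major, it has a neighbor in $B$ at distance at least 2 from both $a$ and $a'$. Between this node and a neighbor of $y$ in $B$ there is a link $Q_0$, and $Q_0$ does not touch $T$. Let $p$ be its weight.

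A hole formed by $P$ or $P'$ and a link in $B$ omits at least three nodes of $T$, so it is shorter than $C$. Using $Q_0$, we see that $P$ and $P'$ have weight $r-p$. Every link in $B$ stays at distance more than 3 from $a$ or from $a'$, so it fails to touch $P$ or fails to touch $P'$. Therefore it has weight $p$.

Finally, $y$ has two nonadjacent neighbors in $T$ or two in $B$. In the first case $P$ and $P'$ do not touch. In the second case two links in $B$ do not touch, namely those at the first and last neighbors of $y$ in $B$. The resulting hole omits the interior of $B$ or of $T$, and is shorter than $C$. So $2(r-p)=r$ or $2p=r$. Either way $r-p=p$. ∎

For a set $X$ of major nodes and a set $S$ of nodes of $C$, let $Y(X,S)$ be the set of major nodes that do not touch $X$ and avoid every node of $S$.

**LEMMA 8.** *Let $X$ and $S$ have bounded size, and let $J$ be an arc whose interior contains no neighbor of $X$. If $Y(X,S)$ is removable, then so is the set of all nodes outside $C$ with a neighbor in $J$.*

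PROOF. Guess $X$, $S$ and the ends of $J$. Delete a set that contains $Y(X,S)$ and is disjoint from $C$. Delete the nodes outside $C$ that fail to avoid some node of $S$. Delete all nodes that touch $X$, except the ends of $J$. What remains contains $J$ and no major node, so $J$ can be found by Lemma 6. The nodes outside $C$ with a neighbor in $J$ can then be found too. ∎

We may assume that major nodes exist. Among all sectors of all major nodes choose a longest one, $A=[a,a']$, belonging to the node $x$. Put
$$B=[a',a],\qquad Y_0=Y(\{x\},\{a,a'\}).$$
We keep this notation through §5. Every major node has a neighbor in $A$, since otherwise it would have a longer sector. By Lemma 8, *it suffices to show that $Y_0$ is removable*. By Lemma 7, every $y\in Y_0$ has neighbors in the interiors of both $A$ and $B$, and forms a uniform pair with $x$.

**LEMMA 9.** *If $r=0$, there is a node $c$ of $C$ such that every node of $Y_0$ has a neighbor within distance 2 of $c$. In particular $Y_0$ is removable.*

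PROOF. Label $C$ periodically by the integers, so that $B=[0,b]$. Then $A$ appears both as $A_0=[b-L,0]$ and as $A_1=[b,L]$. Choose $\varphi:\mathbb Z\to\Gamma$ so that $\varphi(j+1)-\varphi(j)$ is the weight of the edge from $j$ to $j+1$. For an interval $T=[s,t]$ that is a sector of $y$, define
$$\operatorname{val}(T)=\varphi(s)-w(ys)=\varphi(t)+w(yt).$$
The two expressions agree because $r=0$. We have $\operatorname{val}(A_1)-\operatorname{val}(A_0)=w(C)$. The definition also gives the following.

(2) If $T=[s,t]$ and $T'=[s',t']$ are sectors of $y$ and $y'$ with $s<s'<t<t'$, then $[s',t]$ is a $yy'$-link of weight $\operatorname{val}(T)-\operatorname{val}(T')$.

For $y\in Y_0$, let $p_y$ be the common weight of the $xy$-links, so that $2p_y=0$.

Suppose that no node $c$ is as claimed. Put $c_1=0$. Given a neighbor $c_i\in[0,b]$ of $x$, choose a sector $T_i=[s_i,t_i]$ of a node $y_i\in Y_0$ with
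$$s_i<c_i-2,\qquad t_i>c_i+2,$$
and with $t_i$ as large as possible. Stop if $t_i>b$. Otherwise let $c_{i+1}$ be the first neighbor of $x$ at or after $t_i-1$. Then $t_{i+1}>t_i$, so the process stops, say with $T_m$. The maximality of $t_i$ gives $s_{i+1}\ge c_i-2$.

Put $\nu_i=\operatorname{val}(T_i)+p_{y_i}$. Both $y_1$ and $y_m$ have neighbors in the interior of $A$. So (2) applies to $A_0,T_1$ and to $T_m,A_1$, and gives $\nu_1=\operatorname{val}(A_0)$ and $\nu_m=\operatorname{val}(A_1)$. We show that $\nu_i=\nu_{i+1}$ for all $i<m$. This yields $w(C)=0$, a contradiction.

Write $y=y_i$ and $z=y_{i+1}$. It is enough to prove
$$\operatorname{val}(T_i)-\operatorname{val}(T_{i+1})=p_y+p_z.\tag{3}$$

*Case 1.* $s_{i+1}\ge t_i-1$. Then $c_{i+1}\ge t_i+2$. The last neighbor $d$ of $x$ before $c_{i+1}$ satisfies $c_i\le d\le t_i-2$. So $T=[d,c_{i+1}]$ is a sector of $x$, and (2) applies to $T_i,T$ and to $T,T_{i+1}$. Adding the two equations gives (3).

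*Case 2.* $s_{i+1}\le t_i-2$. By (2), $Q=[s_{i+1},t_i]$ is a $yz$-link whose weight is the left side of (3). It lies in $B$, since $s_{i+1}\ge-2$ and $z$ avoids $0$.

Take an $xz$-link $Q_z$ between $c_i$ and $s_{i+1}$. It lies in the interior of $T_i$, so it contains no neighbor of $y$. Take an $xy$-link $Q_y$ between $t_i$ and $c_{i+1}$. It lies in the interior of $T_{i+1}$, so it contains no neighbor of $z$. These two links lie in $B$. They do not touch, because
$$\max(c_i,s_{i+1})+2\le\min(t_i,c_{i+1}).$$

Let $R$ be the edge $yz$ if it exists, and otherwise the path from $y$ to $z$ through a $yz$-link in $A$. The interior of $R$ touches neither $B$ nor $x$. Hence $R$ forms one hole with $Q$, and another with $Q_y$, $x$ and $Q_z$. Each omits at least six nodes of $A$ and has at most three nodes outside $C$, so each has weight 0. Comparing them gives (3). ∎

## 5. Nonzero residues.

Throughout this section $r\ne0$. We first show why a different argument is needed.

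**EXAMPLE.** Draw four vertical paths. Join the first to the second and the third to the fourth by new nodes at the top. Join the second to the third and the fourth to the first by new nodes at the bottom. This gives a hole $C$. Add pairwise nonadjacent nodes $y_1,\dots,y_m$, where $y_i$ is adjacent to the four nodes at height $10i$. Give weight 1 to the edges at the $y_i$ and at the four joining nodes, and weight 0 to the other edges.

A hole through $y_i$ lies entirely on one side of height $10i$, and $y_i$ is its only top or its only bottom. So every hole other than $C$ has one top and one bottom, and has weight 4. But $C$ has weight 8, and is therefore irreducible. Its major nodes $y_i$ are pairwise nonadjacent and have disjoint neighborhoods, and $m$ is arbitrary. ∎

The next two lemmas show that this picture is typical.

**LEMMA 10.** *Let $u,v,y$ be major nodes, every two of which form a uniform pair. Let $T=[s,t]$ be a sector of $u$ with a neighbor of $v$ in its interior, and let $f,g$ be the first and last neighbors of $v$ in $T$. Suppose that $y$ avoids $s,t,f,g$. Then $y$ has a neighbor in $[s,f]$ if and only if it has one in $[g,t]$.*

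PROOF. By symmetry, suppose that $y$ has a neighbor in $[s,f]$ and none in $[g,t]$. Let $f_y,g_y$ be its first and last neighbors in $T$. Let $p_{uv},p_{uy},p_{vy}$ be the weights of the links of the three pairs. Twice each of them is $r$.

If $g_y$ precedes $f$, then $[s,f]$ is a $uv$-link, $[g_y,t]$ is a $uy$-link, and $[g_y,f]$ is a $vy$-link. Comparing their edges with those of the hole formed by $T$ and $u$, we get $p_{uv}+p_{uy}=r+p_{vy}$.

Otherwise $f_y,f,g_y,g$ occur in this order. Take a $vy$-link in $[f,g_y]$. Together with $[s,f_y]$, $[g,t]$ and $u,v,y$, it forms a hole. This hole omits at least six nodes of $T$, because $y$ avoids $f$ and $g$. Hence $p_{uv}+p_{uy}+p_{vy}=r$.

Doubling either equation gives $2r=3r$, contrary to $r\neq0$. ∎

**LEMMA 11.** *Let $u,v$ be nonadjacent nodes, and let $R_1,R_2,R_3$ be the interiors of three induced $u$–$v$ paths, no two of these interiors touching. Let $Z$ be a path in $G-\{u,v\}$ such that each of its nodes adjacent to $u$ or $v$ lies in some $R_i$. Suppose that $u,v,R_1,R_2,R_3,Z$ have fewer than $L$ nodes altogether. If $Z$ touches two of the $R_i$, then some node of $Z$ has neighbors in all three.*

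PROOF. Suppose that no node does. Choose a path $Z'$ with nodes in $Z$ that touches two of the $R_i$ and has as few nodes as possible. By minimality $Z'$ is induced and disjoint from the $R_i$. After renumbering, one end $z_1$ has neighbors in $R_1$, the other end $z_2$ has neighbors in $R_2$, and there are no other edges from $Z'$ to the $R_i$ or to $u,v$. Possibly $z_1=z_2$.

For $i=1,2$, let $\alpha_i$ be the induced path from $u$ to $z_i$ with interior in $R_i$. Define $\beta_i$ in the same way from $v$. Then $\alpha_1\cup Z'\cup\alpha_2$ and $\beta_1\cup Z'\cup\beta_2$ are holes, of total weight $2r$.

The same edges, with the same multiplicities, make up the two induced $u$–$v$ paths $\alpha_1\cup Z'\cup\beta_2$ and $\alpha_2\cup Z'\cup\beta_1$. Each forms a hole with the path through $R_3$, whose weight $p$ satisfies $2p=r$ by Lemma 2. So their total weight is $2(r-p)=r$. Thus $2r=r$, a contradiction. ∎

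We now come to the connectivity test. It uses three links. A fourth link is needed only to ensure that all holes in the proof are shorter than $C$.

**LEMMA 12.** *Let $u,v$ be nonadjacent nodes outside $C$. Let $P_1,\dots,P_4$ be $uv$-links, no two touching, with at most $L-4$ nodes altogether. Let $Y$ be the set of nodes that have neighbors in at least two of the $P_j$, and touch neither $u$, nor $v$, nor any end of a $P_j$. Then $Y$ is removable.*

PROOF. Let $P_j$ have $n_j$ nodes, and renumber so that $n_4$ is the largest. Let $a_j$ and $b_j$ be the ends of $P_j$ adjacent to $u$ and to $v$. Guess $u,v$, these ends, and the numbers $n_j$. Let $D$ be the subgraph induced by $a_1,b_1,a_2,b_2$ and all nodes that touch none of $u,v,a_3$. It contains $P_1$, $P_2$ and $Y$.

Call a node of $D$ a *level node* if it has neighbors in each of $P_1,P_2,P_3$. Level nodes are not on $C$. By Lemma 11 every node of $Y$ is a level node, and the following holds.

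(4) A path of $D$ with at most $n_4+1$ nodes and no level node touches at most one of $P_1,P_2,P_3$.

We will compute the set of level nodes exactly, by means of this test.

(5) Let $W$ be a path of $D$ from $a_1$ to a node $y$, with at most $n_1+1$ nodes, such that $W-y$ has no level node. Then $y$ is a level node if and only if every $a_2$–$b_2$ path of $D$ with at most $n_2$ nodes touches $W$.

If $y$ is not a level node, then $P_2$ does not touch $W$, by (4). Conversely, let $y$ be a level node, and suppose that some $a_2$–$b_2$ path $R$ of $D$ with at most $n_2$ nodes does not touch $W$. We may take $W$ and $R$ to be induced.

*Case 1.* $R$ has no level node. By (4), $R$ touches neither $P_1$ nor $P_3$, and so it is the interior of an induced $u$–$v$ path. Apply Lemma 11 to $P_1,R,P_3$ and the single node $y$. It shows that $y$ has a neighbor in $R$, a contradiction.

*Case 2.* $R$ has a level node. Let $y'$ be the first one, and let $W'$ be the part of $R$ from $a_2$ to $y'$. The nodes $u,y,y'$ are distinct and pairwise nonadjacent. By (4), $W-y$ touches neither $P_2$ nor $P_3$, and $W'-y'$ touches neither $P_1$ nor $P_3$.

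We apply Lemma 2 three times. The nodes $u,y$ are joined through $W$, through $P_2$ and through $P_3$. So the weight $p$ of the path formed by $u$ and $W$ satisfies $2p=r$. In the same way, the weight $p'$ of the path formed by $u$ and $W'$ satisfies $2p'=r$. Finally, each of $P_1,P_2,P_3$ contains a $yy'$-link. So the weight $q$ of a $yy'$-link $Q\subseteq P_3$ satisfies $2q=r$.

The link $Q$ does not contain $a_3$, since neither $y$ nor $y'$ is adjacent to $a_3$. Therefore $u,W,Q,W'$ form a hole, with at most $n_1+n_2+n_3+2<L$ nodes. So $p+p'+q=r$, and doubling gives $3r=2r$. This contradiction proves (5).

Now search $D$ breadth-first from $a_1$, to depth $n_1$. When a node $y$ is first reached, apply (5) to the tree path from $a_1$ to $y$. This takes one shortest path computation. If $y$ is a level node, record it and do not continue the search from it. Every node of $P_1$ is reached at depth at most $n_1-1$, so every level node is reached and recorded. ∎

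It remains to bring $Y_0$ into the situation of Lemma 12.

**LEMMA 13.** *If $r\ne0$, then $Y_0$ is removable.*

PROOF. Start with $X=\{x\}$ and $S=\{a,a'\}$. In each of three steps we add one node to $X$ and a bounded number of nodes to $S$. Let $Y_i$ be the set $Y(X,S)$ after Step $i$, so that $Y_0\supseteq Y_1\supseteq Y_2\supseteq Y_3$. We show that $Y_{i-1}$ is removable if $Y_i$ is, and that $Y_3$ is removable. If one of these sets is empty we stop there.

*Step 1.* Choose $z\in Y_0$ whose first neighbor $f$ in $A$ is as late as possible. Let $g$ be its last neighbor in $A$, and let $f',g'$ be its first and last neighbors in $B$. The arcs
$$I_1=[a,f],\qquad I_2=[g,a'],\qquad I_3=[a',f'],\qquad I_4=[g',a]$$
have disjoint interiors, and $T=I_4\cup I_1$ and $T'=I_2\cup I_3$ are sectors of $z$. Add $z$ to $X$. Add to $S$ the nodes $f,g,f',g'$, the first neighbor of $x$ in $T$, and the last neighbor of $x$ in $T'$.

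Every node of $Y_0$ has a neighbor in $I_1$, and the interior of $I_1$ contains no neighbor of $x$ or $z$. By Lemma 8, $Y_0$ is removable if $Y_1$ is.

Let $y\in Y_1$. By Lemma 7 for the sector $T$, the pair $z,y$ is uniform. So Lemma 10 applies to $x,z,y$. For the sector $A$ it gives a neighbor of $y$ in $I_2$. For $T'$ it then gives one in $I_3$, and for $T$ it gives one in $I_4$. Thus *every node of $Y_1$ has a neighbor in each $I_j$, and avoids the ends of each $I_j$*.

*Step 2.* Choose $v\in Y_1$ whose first neighbor $t$ in $A$ is as late as possible. Let $s$ be its last neighbor in $B$. Then $s\in I_4$, $t\in I_1$, and $[s,t]$ is a sector of $v$ in which the last neighbor of $x$ is $a$. Add $v$ to $X$. Add to $S$ the nodes $s,t$ and the first neighbor of $x$ in $[s,t]$.

Every node of $Y_1$ has a neighbor in $[a,t]$, whose interior contains no neighbor of $x,z,v$. By Lemma 8, $Y_1$ is removable if $Y_2$ is.

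Let $y\in Y_2$. By Lemma 7 the pair $v,y$ is uniform. Lemma 10, for $v,x,y$ and the sector $[s,t]$, shows that $y$ has a neighbor in $[s,a]$ as well as in $[a,t]$.

*Step 3.* Choose $u\in Y_2$ whose last neighbor $g_u$ in $[s,t]$ is as early as possible. Let $f_u$ be its first neighbor in $[s,t]$. By Step 2,
$$P_1=[g_u,t]\subseteq I_1\qquad\text{and}\qquad P_4=[s,f_u]\subseteq I_4$$
are $uv$-links. By Step 1 there are also $uv$-links $P_2\subseteq I_2$ and $P_3\subseteq I_3$. Each $P_j$ is at distance more than 3 from the ends of $I_j$. So no two of these links touch, and they have at most $L-4$ nodes altogether. Add $u$ to $X$. Add to $S$ the ends of the four links, and the ends of the sector of $u$ that contains $P_1$.

Every node of $Y_2$ has a neighbor in $P_1$, whose interior contains no neighbor of $X$. By Lemma 8, $Y_2$ is removable if $Y_3$ is.

Let $y\in Y_3$. It has a neighbor in $P_1$, so the pair $u,y$ is uniform by Lemma 7. Lemma 10, for $v,u,y$ and the sector $[s,t]$, shows that $y$ also has a neighbor in $P_4$. Hence $Y_3$ is contained in the set $Y$ of Lemma 12, and is removable. ∎

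## 6. The algorithm and its applications.

**THEOREM 1.** *There is a deterministic polynomial time algorithm that, given a graph $G$, lists a family of holes containing all irreducible holes. The incidence vector of every hole $K$ of $G$ is an integer affine combination of the incidence vectors of listed holes that are no longer than $K$.*

PROOF. List the holes with fewer than 1000 nodes by exhaustive search. Let $C$ be any other irreducible hole. By Lemmas 8, 9 and 13, its set of major nodes is removable. So we can find an induced subgraph that contains $C$ and no major node. Write $C$ as the union of two arcs, and find both by Lemma 6.

This procedure makes a bounded number of guesses and never uses $\Gamma$, $w$ or $r$. Run it with all sequences of guesses, and keep the outputs that are holes. The second assertion follows by induction on the cost of $K$. ∎

**THEOREM 2.** *Let $\Gamma$ be an abelian group in which sums can be computed and compared in polynomial time. Given a graph $G$, weights $w:E\to\Gamma$ and $r\in\Gamma$, one can in polynomial time either verify that all holes have weight $r$, or find a hole with the fewest nodes among those of weight different from $r$.*

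PROOF. An affine combination of holes of weight $r$ has weight $r$. So the cheapest hole of another weight, if there is one, is irreducible and appears in the list of Theorem 1. ∎

**COROLLARY 1.** *Given a graph and integers $k\ge1$ and $r$, one can in polynomial time either verify that all holes have length congruent to $r$ modulo $k$, or find a shortest hole that does not. One can also compute the greatest common divisor of the lengths of the holes, and that of the differences between these lengths.*

PROOF. Give every edge weight 1 in $\mathbb Z_k$. By Theorem 1, both divisors are the same for the listed holes as for all holes. ∎

To include triangles among the chordless cycles, add them to the list.

**COROLLARY 2.** *Given a $0,\pm1$ matrix, one can in polynomial time either verify that it is balanced, or find a smallest submatrix with two nonzeros in each row and column whose entries do not add up to a multiple of 4.*

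PROOF. In the bipartite graph of the matrix, such a submatrix is a disjoint union of holes, and a smallest one is a single hole. Use the entries as weights in $\mathbb Z_4$, with $r=0$. ∎

Since the list does not depend on the weights, we can also solve for them. A graph is *odd-signable* (resp. *even-signable*) if its edges can be given weights so that all triangles are odd and all holes are odd (resp. even). Truemper's theorem [T] characterizes these graphs by excluded induced subgraphs. The earlier recognition algorithms that we know of are for subclasses, such as triangle-free graphs [CCKV1].

**COROLLARY 3.** *Given a graph, integers $k\ge1$ and $r$, and prescribed residues for some of the triangles, one can decide in polynomial time whether there are edge weights in $\mathbb Z_k$ that give these triangles their residues and give every hole weight $r$. In particular, odd-signable and even-signable graphs can be recognized in polynomial time.*

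PROOF. By Theorem 1 it suffices to impose the congruences for the triangles and the listed holes. A system of linear congruences can be solved in polynomial time [KB]. ∎

**COROLLARY 4.** *The affine hull, and hence the dimension, of the convex hull of the incidence vectors of the holes of a graph can be computed in polynomial time.*

PROOF. It is the affine hull of the listed holes. ∎

Odd holes and even holes can still be detected when a fixed lower bound is imposed on their length (see [CS]). Theorem 2 has no such extension unless P = NP. The reduction combines the example of §5 with conflicts between paths in the style of Bienstock [B].

**THEOREM 3.** *For graphs with edge weights in $\mathbb Z_3$, it is NP-complete to decide whether some hole with at least five nodes has weight different from 1.*

PROOF. Membership in NP is clear. Take a 3SAT formula with $q$ variables and $m$ clauses, and repeat clauses so that $m\equiv4\pmod 6$. Create nodes $p_1,\dots,p_m$, with indices modulo $m$. Place those of odd index at the bottom and those of even index at the top.

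For each literal of clause $j$ build a *strand* with its own nodes $c_0,\dots,c_q$. Join $c_0$ to the bottom one of $p_j,p_{j+1}$, and $c_q$ to the top one. For each variable $i$ and each value $b\in\{0,1\}$ of it that does not falsify the literal, join $c_{i-1}$ to $c_i$ by a path with three edges. Put the two interior nodes of this path into a set $V_{i,b}$. All edges so far have weight 1. Finally, join every node of $V_{i,0}$ to every node of $V_{i,1}$ by an edge of weight 0. The set $V_i=V_{i,0}\cup V_{i,1}$ separates the nodes below it from those above it.

Let $K$ be a hole with at least five nodes. If $K$ meets both $V_{i,0}$ and $V_{i,1}$, then $K\cap V_i$ is a path of weight 0 with two or three nodes. The rest of $K$ then lies entirely below or entirely above $V_i$. Call such a path a *turn*, and call each $p_j$ on $K$ a turn too. Between consecutive turns $K$ runs monotonically along one strand, and gains weight 2 modulo 3. Upper and lower turns alternate.

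If $K$ has an upper turn in some $V_i$, then it has no other node in or above $V_i$, and it follows that this is its only upper turn. The same holds for lower turns. In both cases $K$ has two turns, and weight 1.

Otherwise $K$ runs through whole strands. It uses either two strands of one clause, and has weight 1, or one strand of every clause, and has weight $2m\equiv2$. In the latter case $K$ meets exactly one of $V_{i,0},V_{i,1}$ for each $i$, and this defines a satisfying assignment. Conversely, a satisfying assignment, with a true literal chosen in every clause, gives such a hole. ∎

## 7. Conclusions.

We showed that the holes of a graph, although there may be exponentially many, are affinely generated by a family that can be listed in polynomial time. Thus every question of the form "do all holes satisfy this linear congruence?" is tractable. The exponent of our algorithm is very large, and we made no attempt to reduce it. It would be interesting to bring it close to the exponents known for odd and even holes [CLL].

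We find a hole *outside* a given residue class. For $k\ge3$ this differs from finding a hole *inside* a given class, for example one whose length is a multiple of 3 [CS], and our method does not do that. Also, Theorem 3 uses edges of weight 0. It leaves open whether Corollary 1 extends to the holes of length at least some fixed number.
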